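# Learnability of Prediction Sets of Variable Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the classes of set-valued predictors that can be learned when the number of predicted labels varies with the input and is paid for on average. For every non-decreasing unbounded cardinality cost $c$, we define a combinatorial dimension whose finiteness is equivalent to agnostic learnability under the loss $1_{y\notin S}+c(|S|)$. When the dimension is $d$, an excess loss of $O(\sqrt{(d+1)/n}\,\log n)$ is achievable from $n$ examples, and $\Omega(d)$ examples are necessary for a small constant excess. The constants depend only on $c$, and the label space may be infinite. The known characterizations of multi-class learning and of list learning are special cases. We also characterize the classes that are learnable under every budget on the average cardinality. Both results rest on a new sample compression theorem, in which the decoder chooses at each input between narrowing down the label and ruling out some other property of the best predictor.

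## 1. Introduction

Set prediction is the task of returning, for each input, a small set of labels that contains the correct one. There are good reasons to let the size of this set depend on the input. One label is enough for an easy input, an ambiguous input calls for several, and on a hopeless input it may be best to return none. Set predictors are therefore usually judged by their coverage and their *average* cardinality, as in conformal prediction and set-valued classification (Denis and Hebiri, 2017; Sadinle et al., 2019). The two criteria can also be combined in a cardinality-aware loss, which adds a cost for the size of the set to the indicator of a miss (Mao et al., 2024; Cortes et al., 2024).

The theory of learnability, however, has been developed for sets of a *fixed* size. Brukhim et al. (2022) proved that multi-class learnability is characterized by the DS dimension of Daniely and Shalev-Shwartz (2014). Charikar and Pabbaraju (2023) extended this result to lists of $k$ labels through the $k$-DS dimension. Hanneke et al. (2024) studied classes whose members are themselves $k$-lists. The sample complexity bounds were recently sharpened by Hanneke et al. (2026b) and Pabbaraju (2026). Which classes can be learned when the cardinality must be learned along with the labels?

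For variable cardinality, there are sufficient conditions based on uniform convergence (Bai et al., 2022). Uniform convergence is not necessary, even for single-label predictors. The fixed-size dimensions do not answer the question either. The class of all maps into $\{\emptyset,\{1\}\}$ is trivial to learn with lists of size one, yet it is not learnable once each predicted label has a price. Other related results concern different settings. Raman et al. (2025) characterize *online* learnability for general bounded losses, and Hanneke et al. (2026a) study PAC models in which the ground truth is a set. To our knowledge, no characterization was known in the statistical setting considered here, even for a linear cost.

This paper gives such a characterization. In Section 3, we introduce a dimension for each cardinality cost and prove that it determines learnability. It also determines the sample complexity at small constant accuracy, up to logarithmic factors. Section 4 presents the compression theorem behind the upper bound. In Section 5, we replace the cost with a budget on the average cardinality and obtain a second characterization. All proofs are in the appendix.

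## 2. Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y$ the label space. We take both to be finite or countable, so that no measurability issue arises. A *list* is a finite subset of $\mathcal Y$, and a *predictor* maps inputs to lists. Throughout, $\mathcal H$ is an arbitrary non-empty class of predictors.

A *cardinality cost* is a non-decreasing function $c\colon\{0,1,2,\dots\}\to[0,\infty)$ with $c(0)=0$ and $c(s)\to\infty$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, we write
$$\ell_c(S,y)=1_{y\notin S}+c(|S|),\qquad \mathcal E_c(f)=\mathbb E_{(x,y)\sim\mathcal D}[\ell_c(f(x),y)],\qquad \mathcal E_c^*(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_c(h).$$
A learner receives $n$ independent examples and returns a predictor $f$. It may use randomness, and $f$ need not belong to $\mathcal H$. The class $\mathcal H$ is *learnable with cost $c$* if some learner satisfies $\mathbb E[\mathcal E_c(f)]\le\mathcal E_c^*(\mathcal H)+\epsilon_n$ for all $\mathcal D$, where $\epsilon_n\to0$ does not depend on $\mathcal D$.

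The DS dimensions are defined through the following structures.

**Definition 1.** For $Z\subseteq\mathcal Y^d$ and $z\in Z$, the *line* $Z_i(z)$ is the set of labels $y$ such that replacing $z_i$ by $y$ gives an element of $Z$. A finite non-empty set $Z$ is an *$(m_1,\dots,m_d)$-pseudo-cube* if $|Z_i(z)|\ge m_i$ for all $z\in Z$ and all $i$.

Let $k=\max\{s: c(s)<1\}$, and call a list *short* if it has at most $k$ labels. Any other list has loss at least $1$ on every label, so it can be replaced by $\emptyset$ without increasing the loss. Short lists have loss at most $b=1+c(k)<2$. The set of *levels*
$$V=\{c(s),\,1+c(s): s\ge0\}\cap[0,b)$$
is finite and contains $0$. Every value of $\ell_c$ is either a level or at least $b$.

**Definition 2.** A *demand* is a pair $(y,v)\in\mathcal Y\times V$. A list $S$ *meets* it if $\ell_c(S,y)\le v$. A set of demands is *feasible* if some finitely supported random short list $S$ satisfies $\mathbb E[\ell_c(S,y)]\le v$ for every $(y,v)$ in the set. A finite infeasible set of demands is a *conflict*.

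Feasibility is invariant under permutations of the labels. This symmetry forces every infeasible set to contain a small conflict with a uniform margin.

**Lemma 3.** There exist an integer $m\ge1$ and $\gamma\in(0,1]$, depending only on $c$, with the following property. Every infeasible set of demands contains a conflict of at most $m$ demands that carries a distribution $p$ with
$$\mathbb E_{(y,v)\sim p}[\ell_c(S,y)-v]\ge\gamma\quad\text{for every list }S.\tag{1}$$

We prove this in Appendix A.

## 3. Learning with a Cardinality Cost

### 3.1 The cardinality dimension

Informally, a sequence of inputs is shattered if the class can present the learner with a conflict at each input, whatever has been observed at the others. Some demands of the conflict are fixed in advance. The remaining ones vary along the lines of a pseudo-cube.

**Definition 4.** A sequence $(x_1,\dots,x_d)$, with repetitions allowed, is *$c$-shattered* by $\mathcal H$ if there exist finite sets of demands $A_1,\dots,A_d$, levels $v_1,\dots,v_d$, and a finite non-empty set $Z\subseteq\mathcal Y^d$ such that the following hold for every $z\in Z$.

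- **(a)** For each $i$, the label $z_i$ does not occur in $A_i$, and $A_i\cup\{(y,v_i):y\in Z_i(z)\}$ is a conflict.
- **(b)** For every choice of demands $a_i\in A_i\cup\{(z_i,v_i)\}$, $i=1,\dots,d$, there is an $h\in\mathcal H$ such that $h(x_i)$ meets $a_i$ for all $i$.

The *cardinality dimension* $\dim_c(\mathcal H)$ is the supremum of the lengths of $c$-shattered sequences.

When $Z$ is a single point, this is a product condition of the Natarajan type. When all $A_i$ are empty, it is a condition of the DS type.

### 3.2 Upper and lower bounds

We first show that a finite dimension is sufficient.

**Theorem 5.** Assume that $d=\dim_c(\mathcal H)<\infty$. There is a learner that outputs only short lists and has the following guarantee. For every $\mathcal D$, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal E_c(f)\le\mathcal E_c^*(\mathcal H)+C\sqrt{\frac{(d+1)\log^2n+\log(1/\delta)}{n}},$$
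where $C$ depends only on $c$.

The proof is in Appendix C. It maintains, for each input and label, a guess for the loss of a competitor $h\in\mathcal H$. On the sample, the guess never exceeds the true loss. Wherever the guesses contain a conflict, the compression theorem of Section 4 raises some of them while preserving this property. After a number of stages that depends only on $c$, the guesses are feasible at every input.

A finite dimension is also necessary.

**Theorem 6.** Let $\gamma$ be as in Lemma 3, and assume that $\dim_c(\mathcal H)\ge6n/\gamma$ with $n\ge1$. For every learner using $n$ examples, there is a distribution with
$$\mathbb E[\mathcal E_c(f)]\ge\mathcal E_c^*(\mathcal H)+\gamma/2.$$

The proof is in Appendix D. The two theorems give the characterization.

**Corollary 7.** A class $\mathcal H$ is learnable with cost $c$ if and only if $\dim_c(\mathcal H)<\infty$.

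In particular, the worst-case excess loss either stays above $\gamma/2$ for all $n$ or is at most $O(n^{-1/2}\log n)$. For any fixed accuracy below $\gamma/2$, the sample complexity is linear in the dimension up to logarithmic factors.

### 3.3 Special cases and dependence on the cost

*Lists of fixed size.* Fix $k\ge1$, and let $c(s)=0$ for $s\le k$ and $c(s)=s$ otherwise. Then $V=\{0\}$, and the conflicts are the finite sets of demands on at least $k+1$ labels. For a class of single-label predictors, the label vectors in condition (b), taken over all $z\in Z$, form a $(k+1,\dots,k+1)$-pseudo-cube realized by $\mathcal H$. Conversely, any such pseudo-cube satisfies Definition 4 with $A_i=\emptyset$. Thus $\dim_c$ is exactly the $k$-DS dimension, and Corollary 7 contains the characterizations of Brukhim et al. (2022) and Charikar and Pabbaraju (2023). Since binary classification is included, the exponent of $n$ in Theorem 5 cannot be improved in general.

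*Classification with a reject option.* For $\alpha\in(0,1)$, let $c(1)=1-\alpha$ and $c(s)=s$ for $s\ge2$. On short lists, $\ell_c$ equals the abstention loss with rejection cost $\alpha$, plus a constant. Corollary 7 therefore covers this problem with any number of labels.

*Linear costs.* For $c(s)=\lambda s$, learnability depends on the price $\lambda$. Let $\mathcal X$ and $\mathcal Y$ be infinite, with $1,2\in\mathcal Y$. To each finitely supported $g\colon\mathcal X\to\{0,1,2\}$, assign two labels $u_g,u_g'\notin\{1,2\}$ used by no other $g$, and set
$$h_g(x)=\begin{cases}\{u_g\}&\text{if }g(x)=0,\\ \{g(x),u_g,u_g'\}&\text{otherwise.}\end{cases}$$

**Proposition 8.** The class $\{h_g\}$ is learnable with cost $c(s)=\lambda s$ if and only if $\lambda\ge1/4$.

The proof is in Appendix E. It follows that no dimension that ignores the cost can replace $\dim_c$ in Corollary 7.

## 4. A Sample Compression Theorem

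The original proofs for fixed size first confine the label to a bounded list of candidates. This step is not available here, because a learnable class need not admit any bounded list. For example, the class of all predictors whose lists are never short is matched by the constant predictor $\emptyset$. We therefore prove a compression theorem whose decoder produces a list only where it cannot rule out something else.

A *test* $t$ consists of:

- a finite set $A_t$ of *fixed claims*;
- one *label claim* for each $y\in\mathcal Y$;
- an integer $m_t\ge1$.

The *size* of $t$ is $|A_t|+m_t$. Each claim $e$ belongs to one test and is a property of hypotheses. For $\mathcal F\subseteq\mathcal H$, we write $\mathcal F[e]$ for the set of members of $\mathcal F$ that satisfy $e$.

A *verdict* for $t$ is a set of its claims, said to be *rejected*. It must contain either a fixed claim or all but at most $m_t-1$ label claims. Equivalently, it must intersect every set formed by $A_t$ and $m_t$ label claims.

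Let $e_1,\dots,e_j$ be label claims of tests $t_1,\dots,t_j$, with repetitions allowed. This sequence is *free in $\mathcal F$* if, for every choice of $a_i\in A_{t_i}\cup\{e_i\}$, some $h\in\mathcal F$ satisfies all of $a_1,\dots,a_j$. The empty sequence is free in every non-empty $\mathcal F$. Subsequences and permutations of a free sequence are free.

Let $Z(t_1,\dots,t_j)\subseteq\mathcal Y^j$ be the set of label vectors whose claims form a free sequence in $\mathcal H$. A family of tests has *dimension at most $d$* if no set $Z(t_1,\dots,t_{d+1})$ contains an $(m_{t_1},\dots,m_{t_{d+1}})$-pseudo-cube.

**Theorem 9.** Consider a family of tests of size at most $m$ and dimension at most $d$, and let $n\ge2$. There is a decoder that maps every word of claims and bits to one verdict per test, with the following property. Given at most $n$ claims that are all satisfied by one $h\in\mathcal H$, there is a word of length $O(m^3(d+1)\log n)$, made of these claims and bits, whose verdicts reject none of the given claims.

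The proof is in Appendix B. The decoder stores a free sequence and rejects any claim that would destroy its freeness. If no fixed claim of a test is rejected, then any surviving label claim extends the free sequence. A one-inclusion predictor (Haussler et al., 1994) can then be applied to the *free sequences*, even though the DS dimensions of $\mathcal H$ itself may be infinite.

Several ingredients come from earlier work. Inferring a label from the survival of shattered sets is an idea of Hanneke (2012), and Alon et al. (2021) use the number of shattered sets as a potential. Our bound for one-inclusion lists uses the algebraic argument of Hanneke et al. (2026b) and Pabbaraju (2026). The passage from weak decoders to compression follows Freund (1995) and David et al. (2016). The use of game values to eliminate outcomes in Appendix C is related to the boosting analysis of Bressan et al. (2025) for finite label sets.

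## 5. Learning with a Cardinality Budget

We now keep the two criteria separate and write
$$\mathrm{err}(f)=\mathbb P[y\notin f(x)],\qquad \mathrm{size}(f)=\mathbb E|f(x)|,\qquad \mathrm{err}^*_\kappa=\inf\{\mathrm{err}(h):h\in\mathcal H,\ \mathrm{size}(h)\le\kappa\}.$$
We consider only distributions for which the last set is non-empty. The class $\mathcal H$ is *learnable with budget $\kappa$* if, for every $\epsilon>0$, some learner with a fixed sample size achieves $\mathbb E[\mathrm{size}(f)]\le\kappa+\epsilon$ and $\mathbb E[\mathrm{err}(f)]\le\mathrm{err}^*_\kappa+\epsilon$ on all such distributions.

**Definition 10.** For integers $0\le j\le K$, let $\dim_{j,K}(\mathcal H)$ be the supremum of the lengths of sequences $(x_1,\dots,x_d)$ that admit a $(j+1,\dots,j+1)$-pseudo-cube $Z$ with the following property. For every $z\in Z$ and $I\subseteq\{1,\dots,d\}$, some $h\in\mathcal H$ satisfies
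$$z_i\in h(x_i)\text{ and }|h(x_i)|\le K\quad(i\in I),\qquad\qquad |h(x_i)|\le j\quad(i\notin I).$$

At each of these inputs, the learner needs $j+1$ labels to be safe, while its competitor may spend only $j$.

**Theorem 11.** Let $\mathcal Y$ be infinite. The following are equivalent:

1. $\mathcal H$ is learnable with every budget $\kappa>0$.
2. $\mathcal H$ is learnable with every linear cost $c(s)=\lambda s$, $\lambda>0$.
3. $\mathcal H$ is learnable with every cardinality cost.
4. $\dim_{j,K}(\mathcal H)<\infty$ for all $0\le j\le K$.

Moreover, for $K\ge1$, $n\ge2$ and $\delta\in(0,1)$, let
$$D_K=\sum_{j=0}^K(j+2)^3\big(\dim_{j,K}(\mathcal H)+1\big),\qquad \Delta=C_0\sqrt{\frac{D_K\log^2n+\log(1/\delta)}{n}},$$
where $C_0$ is an absolute constant. For every $\kappa$, some learner achieves, with probability at least $1-\delta$,
$$\mathrm{size}(f)\le\kappa+K\Delta,\qquad \mathrm{err}(f)\le\mathrm{err}^*_\kappa+\kappa/K+\Delta.$$

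The proof is in Appendix F. It establishes a pointwise property. On every sample point, the decoded list is no longer than that of the competitor. It also contains the label whenever the competitor covers it with at most $K$ labels.

## 6. Conclusion

We characterized the learnability of set predictors of variable cardinality, both for each cardinality cost and for budgets on the average cardinality. This extends the theory of multi-class and list learning to the criteria by which prediction sets are commonly evaluated. Our results are statistical, and the learners are not claimed to be computationally efficient. The constants in Theorems 5 and 6 come from a finiteness argument. Their optimal dependence on the cost, and the need for the logarithmic factor, remain open.

## Appendix A. Proof of Lemma 3

Keeping only the smallest level of each label does not affect feasibility, so we assume that the labels are distinct. Since $c$ is non-decreasing, replacing a list $S$ by $S\cap N$ does not increase its loss on any label of $N$.

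**An infeasible set contains a conflict.** Consider an infinite set of demands whose finite subsets are all feasible. Let $v$ be the smallest level carried by infinitely many labels, and let $N$ be the finite set of labels with a smaller level.

For each $M$, some random short list $S_M$ satisfies the demands on $N$ and on $M$ labels of level $v$. One of these $M$ labels belongs to $S_M$ with probability at most $k/M$. Hence
$$1+\mathbb E[c(|S_M|)]\le v+k/M.$$
The list $S_M\cap N$ satisfies the same inequality and the demands on $N$. Its law lies in a fixed finite-dimensional simplex, so we can take a limit point $S$ as $M\to\infty$. Then $S$ satisfies the demands on $N$, and its expected loss on every label is at most $1+\mathbb E[c(|S|)]\le v$. The whole set is therefore feasible.

**The bounds are uniform.** The feasibility of a finite set of demands depends only on its *profile*, the vector in $\mathbb N^V$ that counts its labels at each level. Dickson's lemma states that every subset of $\mathbb N^V$ has finitely many minimal elements in the coordinatewise order. There are thus finitely many minimal infeasible profiles, and every conflict contains a conflict with one of them. Let $m$ be their largest size.

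For each such profile, consider the finite zero-sum game in which one player chooses a short list of its labels, the other chooses a demand $(y,v)$, and the payoff is $\ell_c(S,y)-v$. Infeasibility says that the value is positive. Let $\gamma$ be the smallest of these values.

The minimax theorem gives a distribution $p$ that satisfies (1) for all short lists of these labels. An arbitrary list can be intersected with these labels, and then replaced by $\emptyset$ if it is not short, without increasing the payoff. So (1) holds for all lists. Taking $S=\emptyset$ shows that $\gamma\le1$. ∎

## Appendix B. Proof of Theorem 9

### B.1 One-inclusion lists

For equal $m_i$, the following bound is due to Pabbaraju (2026), building on Hanneke et al. (2026b). We give the argument because we need unequal values, including $m_i=1$.

**Lemma 12.** Let $Z\subseteq\mathcal Y^j$ and $m_1,\dots,m_j\ge1$. Assume that no projection of $Z$ onto a set $I$ of $d+1$ coordinates contains an $(m_i)_{i\in I}$-pseudo-cube. Then there are lists $L_i(w)$, for $i\le j$ and $w\in\mathcal Y^{j-1}$, with $|L_i(w)|\le m_i-1$, such that every $z\in Z$ has $z_i\notin L_i(z_{-i})$ for at most $d$ indices $i$.

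*Proof.* The case $j\le d$ is trivial. Assume first that $Z$ is finite, and identify the labels with distinct real numbers. In a monomial, call the exponent of $z_i$ *light* if it is at most $m_i-2$, and *heavy* otherwise.

We claim that the monomials with at most $d$ heavy exponents span $\mathbb R^Z$. Fix a set $I$ of $d+1$ coordinates. Since the projection $Z_I$ contains no pseudo-cube, we can remove its points one at a time so that each point $w$, when removed, lies on a line with at most $m_i-1$ remaining points, itself included, in some direction $i\in I$.

Multiply the indicator of $w_{-i}$ by a Lagrange polynomial in $z_i$ of degree at most $m_i-2$. This gives a function equal to $1$ at $w$ and to $0$ at all later points. These functions form a triangular system, so they span $\mathbb R^{Z_I}$. On a finite set, the indicator of $w_{-i}$ is a polynomial in the coordinates other than $i$. Hence every function on $Z_I$ is a combination of monomials in $z_I$ that have at least one light exponent.

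Given a monomial with more than $d$ heavy exponents, apply this to its factor on $d+1$ heavy coordinates. Each resulting monomial has fewer heavy exponents, and the claim follows by induction.

Choose a basis of $\mathbb R^Z$ among the monomials with at most $d$ heavy exponents. Regard each line as the subset of $Z$ that it describes. A basis element that is light in coordinate $i$ restricts to a polynomial of degree at most $m_i-2$ on every line $E$ in direction $i$. There are therefore at most $\sum_E\min(|E|,m_i-1)$ such elements. Each basis element is light in at least $j-d$ coordinates. The same reasoning applies to any $Z'\subseteq Z$, so
$$\sum_{i=1}^j\ \sum_{E\text{ in direction }i}\min(|E\cap Z'|,\,m_i-1)\ \ge\ (j-d)|Z'|.\tag{2}$$

Form a network with an arc of capacity $j-d$ from a source to each point of $Z$, an arc of capacity $1$ from each point to each of its $j$ lines, and an arc of capacity $m_i-1$ from each line in direction $i$ to a sink. By (2), every cut has capacity at least $(j-d)|Z|$. An integral maximum flow thus assigns each point to $j-d$ of its lines. Let the list of a line in direction $i$ consist of the $i$-th labels of the points assigned to it, and let all other lists be empty.

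If $Z$ is infinite, exhaust it by finite subsets and pass to a subsequence along which every indicator $1_{y\in L_i(w)}$ converges. Both required properties hold in the limit. ∎

The projection of $Z(t_1,\dots,t_j)$ onto $I$ is contained in $Z((t_i)_{i\in I})$. Lemma 12 therefore applies to every sequence of tests, and we fix such lists for each sequence.

### B.2 A weak decoder

A *message* is a triple $(B,W,u)$, where $B$ is a finite set of claims, $W$ is a sequence of label claims, and $1\le u\le|W|+1$. Let $\mathcal F$ be the set of hypotheses that satisfy all claims of $B$. The verdict of the message for a test $t$ is defined by two rules.

1. Reject every claim $e$ of $t$ such that $W$ is not free in $\mathcal F[e]$.
2. If rule 1 rejects no fixed claim, insert $t$ at position $u$ in the sequence of tests of $W$. Reject also all label claims outside the list $L_u$ given by Lemma 12 for the labels of $W$.

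The result is always a verdict.

**Lemma 13.** Let $P$ be a distribution on finitely many claims that are all satisfied by some $h\in\mathcal H$. Let $\eta\in(0,1)$ and $J=(d+1)/\eta$. Some message made of these claims, with $|B|\le J/\eta$ and $|W|\le2J$, rejects a set of claims of $P$-probability at most $4\eta$.

*Proof.* Let $q_j(\mathcal F)$ be the probability that $j$ independent draws from $P$ are label claims and form a free sequence in $\mathcal F$. Define
$$M(\mathcal F)=\sum_{j\ge0}\frac{J^j}{j!}\,q_j(\mathcal F).$$
If $h\in\mathcal F$, then $1\le M(\mathcal F)\le \exp(J)$.

Start with $B=\emptyset$ and $\mathcal F=\mathcal H$. While some claim $e$ in the support of $P$ has $M(\mathcal F[e])<(1-\eta)M(\mathcal F)$, add $e$ to $B$ and replace $\mathcal F$ by $\mathcal F[e]$. Since $h$ is never removed, this stops after at most $J/\eta$ steps. At that point,
$$M(\mathcal F[e])\ge(1-\eta)M(\mathcal F)\quad\text{for every }e\text{ in the support of }P.\tag{3}$$

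Draw $W$ among the sequences that are free in $\mathcal F$, giving $(e_1,\dots,e_j)$ the probability
$$\frac{J^j\,P(e_1)\cdots P(e_j)}{j!\,M(\mathcal F)}.$$
Draw $u$ uniformly in $\{1,\dots,|W|+1\}$, and draw $e\sim P$ independently. Since $q_j\le q_{j-1}$, we have $\mathbb E|W|\le J$.

A sequence that is free in $\mathcal F[e]$ is free in $\mathcal F$. Given $e$, rule 1 therefore rejects $e$ with probability $1-M(\mathcal F[e])/M(\mathcal F)$. This is at most $\eta$ by (3).

Suppose now that rule 2 rejects $e$ and rule 1 does not. Then $e$ is a label claim of a test $t$, and $W$ is free in $\mathcal F[a]$ for every $a\in A_t\cup\{e\}$. Inserting $e$ into $W$ at position $u$ thus gives a sequence that is free in $\mathcal F$, and hence in $\mathcal H$. The list of Lemma 12 misses the label of this sequence at position $u$. Each free sequence has at most $d$ such positions, so this event has probability at most
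$$\sum_{j\ge0}\frac{J^j}{j!\,M(\mathcal F)}\cdot\frac{d}{j+1}\,q_{j+1}(\mathcal F)\le\frac dJ\le\eta.$$

Let $r(W,u)$ be the $P$-probability of the rejected claims. We have shown that $\mathbb E\big[r(W,u)/(2\eta)+|W|/J\big]\le2$. Any outcome for which this sum is at most $2$ proves the lemma. ∎

### B.3 Voting

If no claim is given, any word works. Otherwise, let $\eta=1/(12m)$ and $R=\lfloor2m\log_2n\rfloor+1$, and assign weight $1$ to each given claim. In each of $R$ rounds, apply Lemma 13 to the normalized weights and double the weight of every rejected claim.

The final total weight is at most $n(1+4\eta)^R$. Each given claim is therefore rejected in at most
$$\log_2n+6\eta R<R/m$$
rounds. The word consists of the $R$ messages, with bits as delimiters. Its length is $O(R(d+1)/\eta^2)=O(m^3(d+1)\log n)$.

The decoder rejects a claim when at least $R/m$ of the messages reject it. It thus rejects none of the given claims. To see that its output is a verdict, consider a set formed by $A_t$ and $m_t$ label claims of a test $t$. This set has at most $m$ elements, and each message rejects one of them. Some element is therefore rejected at least $R/m$ times. On ill-formed words, the decoder rejects everything. ∎

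## Appendix C. Proof of Theorem 5

### C.1 Generalization from compression

We use the following standard bound (Littlestone and Warmuth, 1986; David et al., 2016).

**Lemma 14.** Fix a map from words of examples and bits to functions $\mathcal X\times\mathcal Y\to[0,\Lambda]$. With probability at least $1-\delta$, for all words of length at most $s$ formed from a sample of size $n$, the empirical and true means of the decoded function differ by at most
$$\Lambda\left(\frac sn+\sqrt{\frac{s\log(n+3)+\log(2/\delta)}{2n}}\right).$$

*Proof.* There are at most $(n+3)^s$ patterns of sample indices and bits. For each pattern, condition on the at most $s$ examples that it uses and apply Hoeffding's inequality to the others. A union bound completes the proof. ∎

### C.2 The tests

Let $m$ be as in Lemma 3. We use one test for each tuple $(x,A,v,Y',m')$ such that:

- $x$ is an input, $A$ is a finite set of demands, and $v$ is a level;
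- $Y'$ is a set of labels that do not occur in $A$;
- $1\le m'\le|Y'|$ and $|A|+m'\le m$;
- $A$ together with $m'$ labels of $Y'$ at level $v$ is a conflict.

By symmetry, the last condition does not depend on which $m'$ labels are taken. The fixed claims are "$h(x)$ meets $a$", for $a\in A$. The label claim of $y$ is "$y\in Y'$ and $h(x)$ meets $(y,v)$". We set $m_t=m'$.

A pseudo-cube in $Z(t_1,\dots,t_{d+1})$ would $c$-shatter the inputs of these tests. Indeed, its $i$-th labels lie in the set $Y'$ of $t_i$ and its lines have at least $m_{t_i}$ elements, which gives condition (a). Freeness is condition (b). The family therefore has size at most $m$ and dimension at most $d=\dim_c(\mathcal H)$.

### C.3 Raising the guesses

Fix $h\in\mathcal H$ and a sample $(x_i,y_i)_{i\le n}$. For every $x\in\mathcal X$, the decoder maintains a finite set of labels $N_x$ and a function $\varphi_x\colon\mathcal Y\to V\cup\{b\}$ that is constant outside $N_x$. Initially, $N_x=\emptyset$ and $\varphi_x=0$. We preserve the invariant
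$$\varphi_{x_i}(y_i)\le\ell_c(h(x_i),y_i)\qquad(i=1,\dots,n).\tag{4}$$
Call $x$ *active* if the set of demands $\{(y,\varphi_x(y)):\varphi_x(y)<b\}$ is infeasible. A stage has three steps.

**Choosing a test.** For each active $x$, select by a fixed rule a conflict of at most $m$ of these demands, which exists by Lemma 3.

- If the conflict has $m'\ge1$ labels outside $N_x$, let $Y'=\mathcal Y\setminus N_x$. Let $v$ be the value of $\varphi_x$ on $Y'$, and let $A$ consist of the demands of the conflict with labels in $N_x$.
- Otherwise, select one demand $(y_0,v)$ of the conflict. Let $Y'=\{y_0\}$ and $m'=1$, and let $A$ consist of the other demands.

This defines a test $t_x$. For each label $y$ that occurs in $A$ or belongs to $Y'$, the test has a claim stating that $h(x)$ meets $(y,\varphi_x(y))$.

**Compressing.** For each example with $x_i$ active, take the claim of $t_{x_i}$ associated in this way with $y_i$, if it exists and $h$ satisfies it. Apply Theorem 9 to these claims. Each is determined by its example and by the previous stages, so the resulting word can be written with examples and bits.

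**Updating.** To *raise* a value is to replace it by the next element of $V\cup\{b\}$. For each active $x$, consider the verdict for $t_x$.

- If it rejects a fixed claim, raise $\varphi_x$ at the label of one such claim.
- Otherwise, let $L$ be the set of labels of $Y'$ whose claims are not rejected, so that $|L|<m'$. Raise $\varphi_x$ on $Y'\setminus L$, and add $L$ to $N_x$.

The value $\varphi_{x_i}(y_i)$ is raised only when the associated claim is rejected. In that case $h$ does not satisfy the claim, so its loss strictly exceeds the old value. This loss is a level or is at least $b$, so it is at least the new value. Thus (4) is preserved.

At an active input, each stage raises either the common value outside $N_x$ or the value at one label of $N_x$. The first event occurs at most $|V|$ times and adds fewer than $m$ labels to $N_x$ each time. The second adds no label and occurs at most $|V|$ times per label. After $|V|+m|V|^2$ stages, no input is active.

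For each $x$, there is now a random short list whose expected loss on every $y$ is at most $\varphi_x(y)$. This includes the labels with $\varphi_x(y)=b$, since short lists have loss at most $b$. Choose such a random list by a fixed rule, and write it as $F(x,U)$ with $U$ uniform on $[0,1]$. By (4),
$$\mathbb E_U[\ell_c(F(x_i,U),y_i)]\le\min\{\ell_c(h(x_i),y_i),\,2\}\qquad(i=1,\dots,n).\tag{5}$$
The function $F$ is decoded, without knowledge of $h$, from a word of length at most $C_1(d+1)\log n$, where $C_1$ depends only on $c$.

### C.4 The learner

The learner draws independent uniform seeds $U_1,\dots,U_n$. Its candidates are the predictors $F(\cdot,U_r)$, where $r\le n$ and $F$ is decoded from any word of at most the above length formed from the sample. Ill-formed words decode to $\emptyset$. The learner returns a candidate with the smallest empirical loss.

We may assume that $\mathcal E_c^*(\mathcal H)<\infty$. Fix $h$ with $\mathcal E_c(h)\le\mathcal E_c^*(\mathcal H)+1/n$, and let $F$ satisfy (5). Each of the following holds with probability at least $1-\delta/3$.

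- By Hoeffding's inequality for the sample, the average of the right side of (5) is at most $\mathcal E_c(h)+\sqrt{2\log(3/\delta)/n}$.
- By Hoeffding's inequality for the seeds, conditionally on the sample, some $F(\cdot,U_r)$ has empirical loss at most the average of the left side of (5) plus $\sqrt{2\log(3/\delta)/n}$.
- By Lemma 14 with $\Lambda=2$, conditionally on the seeds, all candidates have empirical and true losses within the deviation stated there. The index $r$ takes $O(\log n)$ extra bits, so $s=O((d+1)\log n)$.

If $s>n$, the theorem is trivial. Otherwise $s/n\le\sqrt{s/n}$, and the three estimates together give the stated bound. ∎

## Appendix D. Proof of Theorem 6

Take a $c$-shattered sequence of length $d\ge6n/\gamma$, with witnesses $A_i$, $v_i$ and $Z$. For each $i$, let $L_i^0$ be a shortest line in direction $i$. Lemma 3 gives a distribution $p_i$ on $A_i\cup\{(y,v_i):y\in L_i^0\}$ that satisfies (1). Let $\rho_i$ be its mass outside $A_i$.

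For any line $L$ in direction $i$, let $p_i^L$ agree with $p_i$ on $A_i$ and spread the mass $\rho_i$ uniformly over $\{(y,v_i):y\in L\}$. This is the average of the images of $p_i$ under all injections of $L_i^0$ into $L$. Both lines avoid the labels of $A_i$, so each injection extends to a permutation of $\mathcal Y$ that fixes those labels. Hence $p_i^L$ also satisfies (1).

Draw $z$ uniformly from $Z$. Then, independently for each $i$, let the demand $(y_i,w_i)$ equal $a\in A_i$ with probability $p_i(a)$, and $(z_i,v_i)$ with probability $\rho_i$. Let $\mathcal D$ be the law of $(x_i,y_i)$ for a uniform index $i$. By condition (b),
$$\mathcal E_c^*(\mathcal H)\le\frac1d\sum_{i=1}^dw_i.$$

Generate the sample by drawing $n$ indices, and consider an index $i$ that is not drawn. Condition on the drawn indices, on $z_{-i}$, on the demands at all other indices, and on the learner's randomness. The output $f$ is then fixed, and $z_i$ is uniform on its line $L$. Thus $(y_i,w_i)$ has law $p_i^L$, and the conditional expectation of $\ell_c(f(x_i),y_i)-w_i$ is at least $\gamma$.

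For each of the at most $n$ drawn indices, this difference is at least $-2$. Therefore
$$\mathbb E[\mathcal E_c(f)-\mathcal E_c^*(\mathcal H)]\ge\gamma-\frac{(\gamma+2)n}{d}\ge\gamma-\frac{3n}d\ge\frac\gamma2.$$
Some realization of $\mathcal D$ satisfies the same lower bound. ∎

## Appendix E. Proof of Proposition 8

Let $\lambda\ge1/4$, and fix a sample and a competitor $h_g$. If $u_g$ or $u_g'$ occurs in the sample, that example identifies $h_g$. Otherwise, consider a fair random choice between the lists $\{1\}$ and $\{2\}$.

- On an example that $h_g$ covers, this choice has expected loss $1/2+\lambda\le3\lambda$, and $h_g$ has loss $3\lambda$.
- On any other example, it has loss at most $1+\lambda$, and $h_g$ has loss at least $1+\lambda$.

One of the two constant predictors therefore has empirical loss at most that of $h_g$. In both cases, such a predictor is decoded from one example or one bit. By Lemma 14 and Hoeffding's inequality, minimizing the empirical loss over these predictors learns the class.

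Now let $\lambda<1/4$, so that $3\lambda$ and $1+\lambda$ are levels. Consider the demands $A=\{(1,3\lambda),(2,3\lambda)\}$, together with $(y,1+\lambda)$ for all other labels $y$. Suppose that a finitely supported random list with expected size $\sigma$ satisfies them.

Some label other than $1$ and $2$ is never listed, which forces $\sigma\le1$. The demands of $A$ force each of the labels $1$ and $2$ to be listed with probability at least $1+\lambda\sigma-3\lambda$. Hence $\sigma\ge(2-6\lambda)/(1-2\lambda)>1$, a contradiction.

By Lemma 3, $A$ forms a conflict with the demands at level $1+\lambda$ on some finite non-empty set $U\subseteq\mathcal Y\setminus\{1,2\}$. Any $d$ distinct inputs are then $c$-shattered with $A_i=A$, $v_i=1+\lambda$ and $Z=U^d$. Indeed, the three possible demands at $x_i$ are met by taking $g(x_i)=1$, $2$ and $0$, respectively. Theorem 6 completes the proof. ∎

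## Appendix F. Proof of Theorem 11

The implication 3 ⇒ 2 is immediate.

### F.1 Finite dimensions are sufficient

Fix $K\ge1$ with $D_K<\infty$. For each $j\le K$, define a family with one test per input $x$. Its only fixed claim is "$|h(x)|\le j$". Its label claims are "$y\in h(x)$ and $|h(x)|\le K$", and $m_t=j+1$. This family has size $j+2$ and dimension at most $\dim_{j,K}(\mathcal H)$.

Given $h$ and a sample, apply Theorem 9 for each $j$ to the fixed claims at the $x_i$ and the label claims of the $(x_i,y_i)$ that $h$ satisfies. There are at most $2n$ such claims for each $j$, and each is specified by an example and a bit. The total length of the words is $O(D_K\log n)$.

At an input $x$, let $j(x)$ be the smallest $j$ whose fixed claim is not rejected. Let $f(x)$ be the set of labels whose claims are not rejected in that test, so that $|f(x)|\le j(x)$. If there is no such $j$, let $f(x)=\emptyset$.

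If $|h(x_i)|\le K$, then $j(x_i)$ exists and is at most $|h(x_i)|$. Consequently, on every sample point,
$$|f(x_i)|\le\min\{|h(x_i)|,K\},\qquad 1_{y_i\notin f(x_i)}\le1_{y_i\notin h(x_i)\text{ or }|h(x_i)|>K}.\tag{6}$$

**Budgets.** Among the predictors decoded from words of this length, keep those of empirical size at most $\kappa+K\sqrt{\log(4/\delta)/(2n)}$. Return one with the smallest empirical error, or the predictor $\emptyset$ if there is none.

Fix $h$ with $\mathrm{size}(h)\le\kappa$ and $\mathrm{err}(h)\le\mathrm{err}^*_\kappa+1/n$. The right sides of (6) have means at most $\kappa$ and, by Markov's inequality, $\mathrm{err}(h)+\kappa/K$. Apply Hoeffding's inequality to these two quantities, and Lemma 14 to the size and the error of the decoded predictors, each with confidence parameter $\delta/4$. On the resulting event, the predictor in (6) is kept, and the stated bounds follow. The size and the error of the output are bounded, so taking $K$ large, then $\delta$ small, and then $n$ large proves 4 ⇒ 1.

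**Costs.** Given $c$, choose $K$ with $c(K+1)\ge2$, and replace every decoded list that is not short by $\emptyset$. By (6), the resulting predictor has loss at most $\min\{\ell_c(h(x_i),y_i),2\}$ on every sample point. By Lemma 14 and Hoeffding's inequality, minimizing the empirical loss over these predictors learns $\mathcal H$. This proves 4 ⇒ 3.

### F.2 Finite dimensions are necessary

Assume that $\dim_{j,K}(\mathcal H)=\infty$, which implies $K\ge1$. Set
$$\rho=\frac1{2K},\qquad\kappa=j+\frac12,\qquad\lambda=\frac\rho{j+1}.$$
Fix a learner and a sample size $n$. The property in Definition 10 passes to subsequences by projecting $Z$. We can therefore take a sequence with this property whose length $d>n$ is an arbitrarily large multiple of $2K$.

Draw $z$ uniformly from $Z$ and, independently, a uniform set $I$ of $\rho d$ indices. The distribution $\mathcal D$ picks a uniform index $i$ and outputs the input $x_i$. The label is $z_i$ if $i\in I$, and is otherwise uniform on a fixed set of $d$ labels. Definition 10 provides an $h\in\mathcal H$ with
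$$\mathrm{size}(h)\le j+\rho K=\kappa,\qquad\mathrm{err}(h)\le1-\rho.\tag{7}$$

Consider an index $i$ that is not drawn in the sample. Condition on $z_{-i}$, on the drawn indices with their labels and their membership in $I$, and on the learner's randomness. Then $i\in I$ with probability at most $\rho d/(d-n)$. Independently, $z_i$ is uniform on at least $j+1$ labels. Every label thus has conditional probability at most $\lambda_d=\lambda d/(d-n)+1/d$ at index $i$. It follows that
$$\mathbb E[1-\mathrm{err}(f)]\le\frac nd+\lambda_d\,\mathbb E[\mathrm{size}(f)],\tag{8}$$
where $\lambda_d\to\lambda$ as $d\to\infty$.

Suppose that the learner succeeds with budget $\kappa$ and accuracy $\epsilon<\lambda/4$. By (7), the left side of (8) is at least $\rho-\epsilon$. The right side is at most $\lambda(j+3/4)+o(1)=\rho-\lambda/4+o(1)$. This is a contradiction for large $d$, which proves 1 ⇒ 4.

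Finally, take $c(s)=\lambda s$. We may assume that the learner outputs short lists, so that $\mathrm{size}(f)\le1/\lambda$. Then (8) gives $\mathbb E[\mathcal E_c(f)]\ge1-o(1)$, while (7) gives
$$\mathcal E_c^*(\mathcal H)\le1-\rho+\lambda\kappa=1-\lambda/2.$$
Thus $\mathcal H$ is not learnable with this cost, which proves 2 ⇒ 4. ∎
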